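# A short proof of the Jacod–Todorov theorem on volatility estimation with multiple jump activity indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacod and Todorov showed that iterated de-biasing of a characteristic function estimator recovers the integrated volatility of an Itô semimartingale at the rate $1/\sqrt{\Delta_n}$, from noise-free observations with mesh $\Delta_n$, even when the jumps have infinite variation. They assume that the small jumps have finitely many stable-like components, whose indices lie on a grid with a known lower bound on its spacing. They also assume that the volatility is an Itô semimartingale which does not vanish identically, and that some coefficients are mean-square regular in time. We give a short self-contained proof of their central limit theorem, for the same estimator and the same tuning parameters. It rests on Itô's formula for a complex exponential, the generating function of the Hermite polynomials, and the homogeneity of Aitken's extrapolation map.

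**AMS 2000 subject classifications:** 60F05, 60F17, 60G51, 62M05.

**Keywords:** Aitken Extrapolation, Central Limit Theorem, Hermite Polynomials, Integrated Volatility, Itô Semimartingale, Jump Activity.

## 1 Introduction

This paper is concerned with the estimation of $C_T=\int_0^T\sigma_s^2\,ds$, where $\sigma$ is the diffusion coefficient of a one-dimensional Itô semimartingale $X$. The process is recorded without noise at the multiples of $\Delta_n$, and $\Delta_n\to0$.

For jumps of infinite variation, the rate $1/\sqrt{\Delta_n}$ cannot be reached without structural assumptions. Jacod and Todorov [9] reach it when the tails of the spot Lévy measures are, near $0$ and up to a remainder of lower order, finite sums of powers $x^{-\beta_m}$. The numbers $2-\beta_m$ must be multiples of an unknown $\rho$, for which a positive lower bound is known. They also need $C_T>0$ and the regularity conditions recalled in Section 2. Their main result, Theorem 4 of [9], is contained in Theorem 2 below.

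The original proof has two parts. A central limit theorem for preliminary estimators is obtained by adapting a chain of lemmas from the earlier paper [8]. Each de-biasing step is then analyzed through an explicit multinomial expansion of a ratio. We replace both parts, using three observations.

1. Itô's formula compares the conditional characteristic function of a pair of increments directly with the exponential of the spot Lévy–Khintchine exponent. The increments need not be cut into pieces, and the jumps need not be truncated. The stable-like structure is used only afterwards, in a pathwise estimate.

2. Up to negligible terms, the estimation error is a sum of terms $e^{x^2/2}\cos(x\gamma)-1$, with $\gamma$ standard normal. The first two terms of their Hermite expansion are exactly the two fluctuations needed for de-biasing. This avoids computing covariances between estimators at different frequencies.

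3. The de-biasing step is Aitken's map, which is homogeneous and vanishes on geometric progressions. So it raises the order of the bias, and no coefficient of the new bias has to be computed.

Apart from textbook probability and stochastic calculus, the only result we quote is Jacod's stable limit theorem for triangular arrays. No lemma of [8] or [9] is used.

Section 2 gives the setting, the earlier work and the assumptions. Section 3 states an expansion of the preliminary estimators, and Section 4 the main theorem. Section 5 contains the proofs.

## 2 Setting and earlier work

### 2.1 The general setting

The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ carries two independent Brownian motions $W,W'$. It also carries a Poisson measure $\underline p$ on $\mathbb R_+\times E$ with compensator $\underline q=dt\otimes\lambda(dz)$, where $E$ is Polish and $\lambda$ is $\sigma$-finite. Writing $*$ for integration against a random measure, we suppose that

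$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\delta*(\underline p-\underline q)_t+\delta'*\underline p_t,\tag{2.1}$$

$$\sigma_t=\sigma_0+\int_0^tb^\sigma_s\,ds+\int_0^tH^\sigma_s\,dW_s+\int_0^tH'^\sigma_s\,dW'_s+(\delta^\sigma1_{\{|\delta^\sigma|\le1\}})*(\underline p-\underline q)_t+(\delta^\sigma1_{\{|\delta^\sigma|>1\}})*\underline p_t.\tag{2.2}$$

The processes $b,b^\sigma,H^\sigma,H'^\sigma$ are progressively measurable. The functions $\delta,\delta',\delta^\sigma$ are predictable, with $|\delta|\le1$. We set $c_t=\sigma_t^2$ and $C_t=\int_0^tc_s\,ds$, and we write $\Delta_i^nV=V_{i\Delta_n}-V_{(i-1)\Delta_n}$ for any process $V$.

Let $F_t$ be the image of $\lambda$ under $z\mapsto\delta(t,z)$, restricted to $\mathbb R\setminus\{0\}$, and let $\overline F_t(x)=F_t(\{x':|x'|>x\})$. An adapted process $V$ is called *regular*, with constant $\Gamma$, if

$$\mathbb E(|V_s-V_t|^2\mid\mathcal F_t)\le\Gamma(s-t)\qquad\text{for all }s\ge t\ge0.\tag{2.3}$$

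### 2.2 Some known results

For jumps of activity index below $1$, Mancini's truncated realized volatility [12] is efficient. Above $1$, the minimax rate is slower than $1/\sqrt{\Delta_n}$, see [6]. The estimators of Section 3 were introduced in [8], for a single stable-like component, and the iteration of Section 4 in [9]. A similar de-biasing is applied to truncated realized volatility in [2], for one index in $(1,8/5)$.

Several of our ingredients come from elsewhere. From [8, 9] we keep the linearization of the logarithm on each block, the cut-off argument of Lemma 6, and the idea of an induction on the first non-zero coefficient of the bias. Centering at the integrated characteristic exponent, rather than at its stable approximation, follows [10], which treats noisy data. Time regularity of this exponent is also used in [11], to obtain rates of convergence.

The exponential martingale of Lemma 5 is classical [7, Section II.2], and finer expansions of conditional characteristic functions can be found in [4]. Parity arguments like Lemma 4 are standard, see [5]. The map (4.1) is due to Aitken [1], and its invariance properties are well known in numerical analysis [3].

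### 2.3 The assumptions

**Assumption (A):** *There are numbers $r\in[0,1)$, $r'\in(1,2)$ and $2>\beta_1>\dots>\beta_M>0$, and nonnegative predictable processes $a^1,\dots,a^M$. There are also stopping times $\tau_\nu\uparrow\infty$, constants $\Gamma_\nu$, and $[0,1]$-valued Borel functions $J_\nu,J'_\nu$ with $\int(J_\nu^{r'}+J'_\nu)\,d\lambda<\infty$. For each $\nu$ they satisfy the following.*

*(i) If $t<\tau_\nu$, then $|b_t|,|\sigma_t|,|b^\sigma_t|,|H^\sigma_t|,|H'^\sigma_t|\le\Gamma_\nu$ and*

$$|\delta(t,z)|\le J_\nu(z),\qquad|\delta'(t,z)|^r\wedge1\le J'_\nu(z),\qquad|\delta^\sigma(t,z)|^2\wedge1\le J'_\nu(z).$$

*(ii) The processes $b_{t\wedge\tau_\nu}$, $H^\sigma_{t\wedge\tau_\nu}$ and, when $J_\nu(z)>0$, $\delta(t\wedge\tau_\nu,z)/J_\nu(z)$ are regular with constant $\Gamma_\nu$.*

*(iii) If $t<\tau_\nu$ and $0<x\le1$, then $\big|\overline F_t(x)-\sum_{m=1}^Ma^m_tx^{-\beta_m}\big|\le\Gamma_\nu x^{-r}$.*

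**Assumption (B):** *For some $\rho\in(0,1)$, each $2-\beta_m$ is an integer multiple of $\rho$.*

These are the assumptions of [9], where the integrability of $J'_\nu$ is misprinted as that of $J_\nu$. We have omitted their conditions on the time regularity of the $a^m$, which our proof does not need.

## 3 Initial Estimators

Choose integers $k_n\ge1$ and reals $u_n>0$ such that, as in [9],

$$k_n\sqrt{\Delta_n}\to0,\qquad k_n\Delta_n^{1/2-\varepsilon}\to\infty\ \ \forall\varepsilon>0,\qquad u_n\to0,\qquad k_n\sqrt{\Delta_n}/u_n^2\to0.\tag{3.1}$$

Pair number $l\ge0$ consists of the two increments that follow the time $t_l=2l\Delta_n$. Block number $j\ge0$ consists of the pairs with $jk_n\le l<(j+1)k_n$, and it has length $v_n=2k_n\Delta_n$. For $u>0$, put

$$L(u)^n_j=\frac1{k_n}\sum_{l=jk_n}^{(j+1)k_n-1}\cos\Big(u\,\frac{\Delta^n_{2l+1}X-\Delta^n_{2l+2}X}{\sqrt{\Delta_n}}\Big),\qquad\widehat c(u)^n_j=-\frac1{u^2}\log\Big(L(u)^n_j\vee\frac1{\log(1/\Delta_n)}\Big),$$

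$$\widehat C(u)^n_t=v_n\sum_{j=0}^{[t/v_n]-1}\Big(\widehat c(u)^n_j-\frac1{u^2k_n}\sinh^2\big(u^2\widehat c(u)^n_j\big)\Big).\tag{3.2}$$

The bias of these estimators involves $A^m_t=\int_0^ta^m_s\,ds$ and $\chi(\beta)=\int_0^\infty x^{-\beta}\sin x\,dx$. Their fluctuations involve the independent standard normal variables

$$\gamma_l=(\Delta^n_{2l+1}W-\Delta^n_{2l+2}W)/\sqrt{2\Delta_n}$$

and the Hermite polynomials $\mathrm{He}_2(x)=x^2-1$ and $\mathrm{He}_4(x)=x^4-6x^2+3$. Let $\theta_l=v_n[l/k_n]$ be the starting time of the block containing pair $l$, and set

$$Z^n_t=2\sqrt{\Delta_n}\sum_{l<k_n[t/v_n]}c_{\theta_l}\mathrm{He}_2(\gamma_l),\qquad\overline Z^n_t=-\frac{\sqrt{\Delta_n}}3\sum_{l<k_n[t/v_n]}c_{\theta_l}^2\mathrm{He}_4(\gamma_l).\tag{3.3}$$

Neither process depends on $u$.

**Theorem 1** *Assume (A) and (3.1).*

*a) Let $T,y>0$ and $u=yu_n$. Uniformly in $t\le T$,*

$$\widehat C(u)^n_t=C_t+2\sum_{m=1}^M\chi(\beta_m)A^m_t\Big(\frac{\sqrt{\Delta_n}}u\Big)^{2-\beta_m}+\sqrt{\Delta_n}\,Z^n_t+u^2\sqrt{\Delta_n}\,\overline Z^n_t+o_P(u^2\sqrt{\Delta_n}).\tag{3.4}$$

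*b) The processes $(Z^n,\overline Z^n)$ converge stably in law to*

$$Z_t=2\int_0^tc_s\,dW^{(1)}_s,\qquad\overline Z_t=\frac2{\sqrt3}\int_0^tc_s^2\,dW^{(2)}_s,$$

*where $W^{(1)},W^{(2)}$ are independent Brownian motions on an extension of the space, independent of $\mathcal F$.*

Subtracting (3.4) for two values of $y$ gives the joint functional limit theorem of [9, Theorem 2].

## 4 Efficient Estimators

Aitken's map is

$$\mathcal A(x_0,x_1,x_2)=x_0-\frac{(x_1-x_0)^2}{x_2-2x_1+x_0}=\frac{x_0x_2-x_1^2}{x_2-2x_1+x_0},\tag{4.1}$$

with the value $x_0$, say, when the denominator vanishes. Fix $T>0$ and $\zeta>1$. Starting from $\widehat C(u,\zeta,0)^n_T=\widehat C(u)^n_T$, define

$$\widehat C(u,\zeta,j+1)^n_T=\mathcal A\Big(\widehat C(u,\zeta,j)^n_T,\ \widehat C(\zeta u,\zeta,j)^n_T,\ \widehat C(\zeta^2u,\zeta,j)^n_T\Big)+u^2\sqrt{\Delta_n}.\tag{4.2}$$

This is the recursion (5.20) of [9], with $\xi=1$, for which their theorem is proved. Their display (4.2) misprints the sign of the fraction, and has $\theta$ for $\zeta$ in places.

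**Theorem 2** *Assume (A), (B) with $\rho\ge\rho_0>0$, and (3.1), and suppose that $C_T>0$ a.s. For any $\zeta>1$ and any integer $N\ge[1/\rho_0]$,*

$$\widehat C(u_n,\zeta,N)^n_T=C_T+\sqrt{\Delta_n}\,Z^n_T+O_P(u_n^2\sqrt{\Delta_n}).$$

*In particular, $\frac1{\sqrt{\Delta_n}}\big(\widehat C(u_n,\zeta,N)^n_T-C_T\big)$ converges stably in law to $Z_T$, which conditionally on $\mathcal F$ is centered Gaussian with variance $4\int_0^Tc_s^2\,ds$.*

**Remark 3** Theorem 4 of [9] is the case $N=[1/\rho_0]$. When $M=1$, Assumption (B) is not needed and one step is enough, as explained at the end of Section 5.3. This is Theorem 3 of [9].

## 5 Proofs

Since $\mathbb P(\tau_\nu>T)\to1$, it suffices to prove Theorem 1 on $[0,T]$ in restriction to $\{\tau_\nu>T\}$. We fix $\nu$, drop it from $\Gamma,J,J'$, and modify the model without changing it before $\tau_\nu$.

Stop $b$, $H^\sigma$ and $\delta/J$ at $\tau_\nu$, and project them onto $[-\Gamma,\Gamma]$, $[-\Gamma,\Gamma]$ and $[-1,1]$ respectively. This preserves (2.3). Put $\delta=0$ where $J=0$, and set $b^\sigma,H'^\sigma,\delta',\delta^\sigma$ to zero wherever they violate their bounds in (A)(i). Let $\widetilde\sigma$ be given by (2.2) with the new coefficients. Finally, replace $\sigma$ by $f(\widetilde\sigma)$, where $f$ is smooth, compactly supported, and equal to the identity on $[-\Gamma,\Gamma]$.

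By Itô's formula, every smooth compactly supported function of $\widetilde\sigma$ is regular and has a bounded drift. Products of bounded regular processes are regular. We may therefore assume the following.

**Assumption (SA):** *The bounds on $\delta$ and $\delta'$ in (A)(i) hold at all times. The processes $b,\sigma,c$ and $\delta(\cdot,z)/J(z)$ are bounded and regular, uniformly in $z$. Moreover*

$$c_t=c_0+\int_0^tb^c_s\,ds+\int_0^tH^c_s\,dW_s+Q^c_t,\tag{5.1}$$

*where $b^c$ is bounded, $H^c=(f^2)'(\widetilde\sigma)H^\sigma$ is bounded and regular, and $Q^c$ is a square-integrable martingale orthogonal to $W$.*

Condition (A)(iii) still holds before $\tau_\nu$. It is used in Lemma 6 only.

We write $\Delta,k,v$ for $\Delta_n,k_n,v_n$, and put

$$u=yu_n,\qquad w=u/\sqrt\Delta,\qquad\eta=\min\Big\{\frac{2-r'}4,\frac{1-r}2\Big\}\in\Big(0,\frac14\Big).$$

We also write $\mathbb E_t=\mathbb E(\,\cdot\mid\mathcal F_t)$ and $\|V\|_t=(\mathbb E_t|V|^2)^{1/2}$. The constants $K$, and those implicit in $O(\cdot)$, are non-random and do not depend on $n$, on time, or on the block.

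By (3.1), for every $\varepsilon>0$ and all large $n$,

$$\Delta^\varepsilon\le u\le1,\qquad\Delta^{1/2}\le1/k\le\Delta^{1/2-\varepsilon},\qquad v=o(u^2\sqrt\Delta).\tag{5.2}$$

We always take $n$ large. The symbol $\phi_n$ denotes any sequence that is $O(\Delta^{1/2+\varepsilon})$ for some $\varepsilon>0$. For instance, $\Delta^\varepsilon/k$ is such a sequence.

### 5.1 Estimates

Call a variable *even on $[t,t']$* if it is a measurable function of $\mathcal F_t$ and of the path $(W_s-W_t)_{t\le s\le t'}$, and is unchanged when this path changes sign.

**Lemma 4** *Let $V$ be square-integrable and even on $[t,t']$, and let $s\in[t,t']$. Then $\mathbb E_t[V(Q_s-Q_t)]=0$ when $Q=W$, and also when $Q$ is a square-integrable martingale orthogonal to $W$. Moreover*

$$|\mathbb E_t[V(c_s-c_t)]|\le K(t'-t)\,\|V\|_t.\tag{5.3}$$

**Proof.** The case $Q=W$ follows by symmetry. The other case holds because $V-\mathbb E_tV$ is a stochastic integral with respect to $W$, by Itô's representation theorem. In (5.3) we may thus subtract $H^c_t(W_s-W_t)+Q^c_s-Q^c_t$ from $c_s-c_t$. What remains is

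$$\int_t^sb^c_{s'}\,ds'+\int_t^s(H^c_{s'}-H^c_t)\,dW_{s'},$$

whose norm $\|\cdot\|_t$ is at most $K(s-t)$. $\square$

For $x=\pm w$, define

$$\Theta_s(x)=ixb_s+\int\big(e^{ix\delta(s,z)}-1-ix\delta(s,z)\big)\lambda(dz),\qquad\Theta'_s(x)=\int e^{ix\delta(s,z)}\big(e^{ix\delta'(s,z)}-1\big)\lambda(dz).$$

The function $x\mapsto e^{ix}-1-ix$ is bounded by $2|x|^{r'}$, and its derivative by $2|x|^{r'-1}$. Also $|e^{ix}-1|\le2(|x|^r\wedge1)$ and $w\le\Delta^{-1/2}$. Hence (SA) gives, for $s\ge t$,

$$\Delta|\Theta_s|\le K\Delta^{2\eta},\qquad\Delta\|\Theta_s-\Theta_t\|_t\le K\Delta^{2\eta}\sqrt{s-t},\qquad\Delta|\Theta'_s|\le K\Delta^{1/2+\eta}.\tag{5.4}$$

For the middle bound we used the Cauchy–Schwarz inequality for the finite measure $J^{r'}\lambda$.

The spot exponent of a pair of increments is

$$\Lambda_t=u^2c_t+\Lambda'_t,\qquad\Lambda'_t=-2\Delta\operatorname{Re}\Theta_t(w)=2\Delta\int(1-\cos wx)\,F_t(dx).$$

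By (5.2) and (5.4),

$$0\le\Lambda'_t\le K\Delta^{2\eta},\quad\|\Lambda'_s-\Lambda'_t\|_t\le K\Delta^{2\eta}\sqrt{s-t},\quad0\le\Lambda_t\le Ku^2,\quad\|\Lambda_s-\Lambda_t\|_t\le Ku^2\sqrt{s-t}.\tag{5.5}$$

**Lemma 5** *The variables $\xi_l=\cos\big(w(\Delta^n_{2l+1}X-\Delta^n_{2l+2}X)\big)$ satisfy*

$$\big\|\xi_l-\cos(\sqrt2\,u\sigma_{t_l}\gamma_l)\big\|_{t_l}\le K\Delta^\eta,\qquad\big|\mathbb E_{t_l}\xi_l-e^{-\Lambda_{t_l}}\big|\le K\Delta^{1/2+\eta}.$$

**Proof.** 1) Write $t=t_l$ and $t'=t+2\Delta$. Let $\psi=w$ on $(t,t+\Delta]$ and $\psi=-w$ on $(t+\Delta,t']$. For $s\in[t,t']$, put

$$Y_s=\int_t^s\psi\,dX,\qquad Y'_s=\sigma_t\int_t^s\psi\,dW.$$

Then $\xi_l=\cos Y_{t'}$ and $Y'_{t'}=\sqrt2\,u\sigma_t\gamma_l$. By Itô's formula, $e^{iY_s}$ is a martingale plus a drift with density

$$e^{iY_s}\Big(-\tfrac12w^2c_s+\Theta_s(\psi_s)+\Theta'_s(\psi_s)\Big).\tag{5.6}$$

The same holds for $Y-Y'$, with $(\sigma_s-\sigma_t)^2$ in place of $c_s$. So (5.4) and the regularity of $\sigma$ give

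$$\big\|e^{iY_s}-e^{iY'_s}\big\|_t^2=2\operatorname{Re}\mathbb E_t\big(1-e^{i(Y_s-Y'_s)}\big)\le K\Delta^{2\eta}.\tag{5.7}$$

This proves the first claim.

2) Freeze the coefficients at time $t$, and set

$$\Pi_s=\exp\int_s^{t'}\Big(-\tfrac12w^2c_t+\Theta_t(\psi_{s'})\Big)ds'.$$

This is $\mathcal F_t$-measurable, with $\Pi_{t'}=1$ and $\Pi_t=e^{-\Lambda_t}$. Moreover $|\Pi_s|\le1$ and $\big|\Pi_s-|\Pi_s|\big|\le K\Delta^{2\eta}$. The product rule and (5.6) yield

$$\mathbb E_te^{iY_{t'}}-e^{-\Lambda_t}=\int_t^{t'}\mathbb E_t\Big[\Pi_se^{iY_s}\Big(-\tfrac12w^2(c_s-c_t)+(\Theta_s-\Theta_t+\Theta'_s)(\psi_s)\Big)\Big]ds.$$

Take real parts. By (5.4), the terms in $\Theta$ and $\Theta'$ contribute $O(\Delta^{1/2+\eta})$.

In the remaining term, replace $\operatorname{Re}(\Pi_se^{iY_s})$ by $|\Pi_s|\cos Y'_s$. By (5.7) and the Cauchy–Schwarz inequality, this costs $O(w^2\Delta\cdot\Delta^\eta\sqrt\Delta)$. Since $\cos Y'_s$ is even on $[t,t']$, (5.3) shows that what is left is $O(w^2\Delta\cdot\Delta)$. As $w^2\Delta\le1$, the second claim follows. $\square$

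**Lemma 6** *For $t<\tau_\nu$ and $w\ge1$,*

$$\Big|\int(1-\cos wx)\,F_t(dx)-\sum_{m=1}^M\chi(\beta_m)a^m_tw^{\beta_m}\Big|\le Kw^{(2+r)/3}.$$

**Proof.** Put $G(x)=\sum_ma^m_tx^{-\beta_m}$. Since $\overline F_t(1)=0$, condition (A)(iii) gives $\sum_ma^m_t\le\Gamma$. So $G$ and $\overline F_t$ are nonnegative, nonincreasing, and at most $K/x^2$ on $(0,1]$. By Fubini's theorem and a change of variable, the difference to be estimated equals

$$w\int_0^\infty\big(\overline F_t(x)-G(x)\big)\sin(wx)\,dx.$$

Cut the integral at $x_0=w^{-1/3}$. By (A)(iii), the part below $x_0$ is at most $Kwx_0^{1-r}=Kw^{(2+r)/3}$. By the second mean value theorem, the part above $x_0$ is at most $2\overline F_t(x_0)+2G(x_0)\le Kw^{2/3}$. $\square$

### 5.2 Proof of Theorem 1

Call an array $(R^n_j)_{0\le j<[T/v]}$ *negligible* if

$$\sup_{t\le T}\Big|v\sum_{j<[t/v]}R^n_j\Big|=o_P(u^4\sqrt\Delta).$$

We write $\approx$ for equality up to a negligible array. Each of the following two conditions, taken uniformly in $j$, is sufficient.

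* **(N1)** $\mathbb E|R^n_j|=o(u^4\sqrt\Delta)$.
* **(N2)** $R^n_j$ is $\mathcal F_{(j+1)v}$-measurable, $\mathbb E|\mathbb E_{jv}R^n_j|=o(u^4\sqrt\Delta)$, and $\mathbb E(R^n_j)^2=o(u^8/k)$.

The sufficiency of (N2) follows from Doob's inequality and $v/k=2\Delta$. By (5.2), a bound $\phi_n$ is enough for any of these three expectations.

**1) Notation for one block.** We drop the index $j$, put $\theta=jv$, and write $\langle\cdot\rangle$ for the average over the $k$ pairs $l$ of the block. With $D_l=\Lambda_{t_l}-\Lambda_\theta$, define

$$\mu=e^{\Lambda_\theta}\langle\xi_l-\mathbb E_{t_l}\xi_l\rangle,\qquad g=\big\langle e^{u^2c_\theta}\cos(\sqrt2\,u\sigma_\theta\gamma_l)-1\big\rangle,\qquad d=\langle D_l\rangle.$$

We have $|D_l|\le Ku^2$ and

$$\mathbb E\mu^4+\mathbb Eg^4\le\frac K{k^2},\qquad\mathbb E(\mu-g)^2\le\frac{K\Delta^{2\eta}}k,\qquad\mathbb Ed^2\le\mathbb E\langle D_l^2\rangle\le Ku^4v.\tag{5.8}$$

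The first bound is Burkholder's inequality, since $\mu$ and $g$ are averages of bounded martingale differences. The third comes from (5.5). For the second, note that $\mu-g=\langle V_l-\mathbb E_{t_l}V_l\rangle$, where

$$V_l=e^{\Lambda_\theta}\xi_l-e^{u^2c_\theta}\cos(\sqrt2\,u\sigma_\theta\gamma_l).$$

By (5.5), Lemma 5 and the regularity of $\sigma$, we have $\|V_l\|_\theta\le K(\Delta^{2\eta}+\Delta^\eta+\sqrt v)\le K\Delta^\eta$.

**2) Linearization.** Lemma 5 gives

$$e^{\Lambda_\theta}L(u)-1=\mu+\langle e^{-D_l}-1\rangle+O(\phi_n)=\mu-d+O(\langle D_l^2\rangle+\phi_n).$$

By (5.8), we have $|\mu|\le1/4$ in all blocks, outside an event of probability at most $K/(vk^2)\to0$. We discard this event. The left side above then lies in $[-\frac12,\frac12]$, and the truncation in $\widehat c(u)$ is inactive. Taylor's formula for the logarithm yields

$$u^2\widehat c(u)=\langle\Lambda_{t_l}\rangle-\mu+\tfrac12\mu^2-\mu d+O\big(|\mu|^3+\langle D_l^2\rangle+\phi_n\big).$$

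The remainder satisfies (N1), by (5.8) and $v=o(\sqrt\Delta)$.

The same expansion shows that $u^2\widehat c(u)$ is bounded, and that it differs from $u^2c_\theta$ by $O(\Delta^\eta)$ in $L^1$. By (N1) again, we may replace $\widehat c(u)$ by $c_\theta$ in the correction $\frac1k\sinh^2(u^2\widehat c(u))$. Let $S$ be $u^2$ times the summand in (3.2). We obtain

$$S\approx\langle\Lambda_{t_l}\rangle-g+(g-\mu)+\Big[\frac{\mu^2-g^2}2+(g-\mu)d\Big]+\Big[\frac{g^2}2-\frac{\sinh^2(u^2c_\theta)}k\Big]-gd.\tag{5.9}$$

**3) The last four terms of (5.9) are negligible.** We use (5.8) throughout.

* The term $g-\mu$ is conditionally centered, with second moment $O(\Delta^{2\eta}/k)$. So (N2) applies.

* The first bracket has $L^1$ norm $O\big(\Delta^\eta k^{-1/2}(k^{-1/2}+v^{1/2})\big)=O(\phi_n)$. So (N1) applies.

* Given $\mathcal F_\theta$, the variable $g$ is an average of centered i.i.d. variables, and
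$$\mathbb E_\theta g^2=\frac1k\Big(e^{2u^2c_\theta}\,\frac{1+e^{-4u^2c_\theta}}2-1\Big)=\frac2k\sinh^2(u^2c_\theta).$$
The second bracket is thus conditionally centered, with second moment $O(k^{-2})$. So (N2) applies.

* Since $d$ is bounded, $\mathbb E(gd)^2\le(\mathbb Eg^4\,\mathbb Ed^4)^{1/2}\le K\sqrt v/k=O(\phi_n)$. Next, $g$ is even on $[\theta,\theta+v]$ and $\|g\|_\theta\le K/\sqrt k$. Using (5.3) for the part $u^2c$ of $\Lambda$, and (5.5) for the part $\Lambda'$, we get
$$|\mathbb E_\theta(gd)|\le K\big(v+\Delta^{2\eta}\sqrt v\big)/\sqrt k=O(\phi_n).$$
So (N2) applies.

**4) The two main terms.** For $s\in[t_l,t_{l+1}]$, (5.1) and (5.5) give

$$|\mathbb E_{t_l}(\Lambda_s-\Lambda_{t_l})|\le K\Delta^{1/2+2\eta},\qquad\mathbb E(\Lambda_s-\Lambda_{t_l})^2\le K\Delta.$$

Hence $\langle\Lambda_{t_l}\rangle\approx\frac1v\int_\theta^{\theta+v}\Lambda_s\,ds$, by (N2).

For $g$, we use the generating function of the Hermite polynomials,

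$$e^{x^2/2}\cos(x\gamma_l)=\sum_{p\ge0}\frac{(-1)^px^{2p}}{(2p)!}\,\mathrm{He}_{2p}(\gamma_l).$$

The terms are orthogonal, and $\mathbb E\,\mathrm{He}_p(\gamma_l)^2=p!$. Take $x=\sqrt2\,u\sigma_\theta$. The part of $g$ coming from $p\ge3$ is conditionally centered, with second moment $O(u^{12}/k)$, so it satisfies (N2). Altogether,

$$S\approx\frac1v\int_\theta^{\theta+v}\Lambda_s\,ds+u^2c_\theta\langle\mathrm{He}_2(\gamma_l)\rangle-\frac{u^4c_\theta^2}6\langle\mathrm{He}_4(\gamma_l)\rangle.$$

Multiply by $v/u^2$ and sum over the blocks. The incomplete last block contributes $u^{-2}\int_{v[t/v]}^t\Lambda_s\,ds=O(v)=o(u^2\sqrt\Delta)$. So, uniformly in $t\le T$,

$$\widehat C(u)^n_t=C_t+\frac2{w^2}\int_0^t\!\!\int(1-\cos wx)\,F_s(dx)\,ds+\sqrt\Delta\,Z^n_t+u^2\sqrt\Delta\,\overline Z^n_t+o_P(u^2\sqrt\Delta).$$

On $\{\tau_\nu>T\}$, Lemma 6 turns the second term into the sum in (3.4), with an error $O(w^{-(4-r)/3})$. This error is $o(u^2\sqrt\Delta)$, by (5.2) and $r<1$. This proves (a).

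**5) Stable convergence.** We use the following case of Jacod's theorem ([7, Theorem IX.7.28], [5, Theorem 2.2.15]). Let $\vartheta^n_l$ be $\mathcal F_{t_{l+1}}$-measurable square-integrable vectors with $\mathbb E_{t_l}\vartheta^n_l=0$. Suppose that:

* $\mathbb E_{t_l}[\vartheta^n_l(Q_{t_{l+1}}-Q_{t_l})]=0$ for $Q=W$, and for all bounded martingales $Q$ orthogonal to $W$;
* for each $t$, the sums over $l<[t/2\Delta]$ of $\mathbb E_{t_l}[\vartheta^n_l(\vartheta^n_l)^\top]$ and of $\mathbb E_{t_l}|\vartheta^n_l|^4$ converge in probability to $\Sigma_t$ and to $0$ respectively, where $\Sigma$ is continuous.

Then the processes $\sum_{l<[t/2\Delta]}\vartheta^n_l$ converge stably in law to a continuous process which, given $\mathcal F$, is centered Gaussian with independent increments and covariance $\Sigma_t$.

Take

$$\vartheta^n_l=\sqrt\Delta\,\Big(2c_{\theta_l}\mathrm{He}_2(\gamma_l),\ -\tfrac13c_{\theta_l}^2\mathrm{He}_4(\gamma_l)\Big).$$

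This vector is conditionally centered and even on $[t_l,t_{l+1}]$, so Lemma 4 gives the first condition. Its conditional covariance is $2\Delta\operatorname{diag}(4c_{\theta_l}^2,\frac43c_{\theta_l}^4)$, and its fourth moment is $O(\Delta^2)$. Since $c$ is càdlàg, the second condition holds with $\Sigma_t=\int_0^t\operatorname{diag}(4c_s^2,\frac43c_s^4)\,ds$.

Finally, $(Z^n_t,\overline Z^n_t)$ is the partial sum at time $v[t/v]$. The limit is continuous, so this time change does not affect it. This proves (b). $\square$

### 5.3 Proof of Theorem 2

**1) Aitken's map.** Write $\mathbf e(x)=(1,x,x^2)$. From (4.1),

$$\mathcal A\big(s\mathbf x+s'(1,1,1)\big)=s\mathcal A(\mathbf x)+s'\qquad(s\neq0).\tag{5.10}$$

For $\Phi\ne0$ and $x\ne1$, the map $\mathcal A$ is smooth near $\Phi\mathbf e(x)$, and its numerator $x_0x_2-x_1^2$ vanishes at this point. Therefore

$$\mathcal A(\Phi\mathbf e(x))=0,\qquad\nabla\mathcal A(\Phi\mathbf e(x))\cdot\mathbf e(x')=\frac{x^2-2xx'+x'^2}{(1-x)^2}=\Big(\frac{x'-x}{1-x}\Big)^2.\tag{5.11}$$

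**2) The induction hypothesis.** Let $N'=[1/\rho]\le N$ and $q=\zeta^{-\rho}$. For $u=yu_n$, put $h=(\sqrt\Delta/u)^\rho$ and $\epsilon=u^2\sqrt\Delta$. Since $N'\rho\le1<(N'+1)\rho$, (5.2) gives

$$h^{N'+1}=o(\epsilon),\qquad\epsilon=o(h^{N'}).\tag{5.12}$$

We prove the following for every $j\ge0$.

**Claim:** *There are a random polynomial $P(x)$, of degree at most $N'$ and divisible by $x^{j+1}$, and variables $\alpha,\alpha'\ge0$ with $\alpha+\alpha'>0$. They are defined on $\Omega$ and depend on neither $n$ nor $y$. With $U_n=\alpha+\alpha'\overline Z^n_T$, they satisfy, for all $y>0$,*

$$\widehat C(u,\zeta,j)^n_T-C_T-\sqrt\Delta\,Z^n_T=P(h)+\epsilon U_n+o_P(\epsilon).\tag{5.13}$$

For $j=N$ the polynomial must vanish, so the claim and Theorem 1(b) give Theorem 2. For $j=0$ the claim holds with $(\alpha,\alpha')=(0,1)$, by (3.4), (B) and (5.12).

**3) The induction step.** Assume the claim for $j$. By stable convergence, $U_n$ converges in law to $\alpha+\alpha'\overline Z_T$. This limit is a.s. non-zero, because $C_T>0$ makes $\overline Z_T$ a non-degenerate Gaussian variable given $\mathcal F$. So both $U_n$ and $1/U_n$ are bounded in probability.

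Let $\mathbf x_n$ be the vector of the left sides of (5.13) at $u$, $\zeta u$ and $\zeta^2u$. Then

$$\mathbf x_n=\big(P(h),P(qh),P(q^2h)\big)+\epsilon U_n\,\mathbf e(\zeta^2)+o_P(\epsilon).$$

By (4.2) and (5.10), the left side of (5.13) for $j+1$ is $\mathcal A(\mathbf x_n)+\epsilon$. We split $\Omega$ into finitely many sets, according to the lowest term of $P$.

*On the set where $P=0$,* (5.10) and (5.11) give

$$\mathcal A(\mathbf x_n)=\epsilon U_n\,\mathcal A\big(\mathbf e(\zeta^2)+o_P(1)\big)=o_P(\epsilon).$$

So the claim holds for $j+1$, with the zero polynomial and the pair $(1,0)$.

*On the set where the lowest term of $P$ is $\Phi x^m$,* with $\Phi\ne0$ and $j+1\le m\le N'$, put

$$\mathbf p(x)=x^{-m}\big(P(x),P(qx),P(q^2x)\big).$$

This is a vector of polynomials, with $\mathbf p(0)=\Phi\mathbf e(q^m)$. By (5.12), $\epsilon h^{-m}\to0$. Homogeneity, the mean value theorem and (5.11) then yield

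$$\mathcal A(\mathbf x_n)=h^m\mathcal A\Big(\mathbf p(h)+\epsilon h^{-m}\big(U_n\mathbf e(\zeta^2)+o_P(1)\big)\Big)=h^m\mathcal A(\mathbf p(h))+\kappa\,\epsilon U_n+o_P(\epsilon),$$

where $\kappa=\big((\zeta^2-q^m)/(1-q^m)\big)^2$.

The rational function $x^m\mathcal A(\mathbf p(x))$ has no pole at $0$. It vanishes there to order at least $m+1\ge j+2$, because $\mathcal A(\mathbf p(0))=0$. Let $\widetilde P$ be its Taylor polynomial of order $N'$. By (5.12), $h^m\mathcal A(\mathbf p(h))=\widetilde P(h)+o(\epsilon)$ for each $\omega$ in the set. So the claim holds for $j+1$, with the polynomial $\widetilde P$ and the pair $(1+\kappa\alpha,\kappa\alpha')$. This completes the induction. $\square$

To justify Remark 3, let $M=1$ and take $\rho=2-\beta_1$, which is allowed because the argument never uses $\rho<1$. The initial polynomial is a monomial or zero. In the first case $\mathbf p$ is constant, so $\widetilde P=0$. In both cases the conclusion of Theorem 2 holds after one step, with or without the added term $u^2\sqrt{\Delta_n}$.
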